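# Clustering in the Row Space of a Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sketching algorithm for $k$-means that projects a data matrix $A$ onto the row space of a sketch $SA$ and clusters the projected points. Liu et al. (2020) learn $S$ for this algorithm by minimizing low-rank approximation error, with the top singular subspace as the target. We ask whether this target is better than an untrained sketch of the same size, and show that in the worst case it is worse. For a Gaussian sketch with $m$ rows and $\rho=k/m$, the asymptotic worst-case approximation ratio is exactly $1+\rho/(1+2\sqrt\rho-\rho)$, against $1+\rho$ for the top $m$ singular vectors. In particular, $k+\mathrm{poly}(1/\epsilon)$ rows give a $(3/2+\epsilon)$-approximation. At this size the exact SVD can lose a factor of $2$, and earlier analyses of the Gaussian sketch give a factor of order $k$. Exactly $k$ rows already give a constant factor, while $k-1$ rows give no bounded factor. Constant-factor guarantees persist under power iterations and when arbitrary rows are appended to the sketch.

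## 1. Introduction

Indyk et al. (2019) proposed learning the sketch matrices used in low-rank approximation (LRA). Liu et al. (2020) also learned the positions of the nonzero entries, and extended the approach to $k$-means. Their clustering algorithm, taken from Cohen et al. (2015), projects the rows of $A$ onto the row space of $SA$ and clusters there. Since the $k$-means objective is expensive to evaluate, they train $S$ on the LRA error instead. The aim is to bring the row space of $SA$ close to the top singular subspace of $A$.

Their experiments give reason to examine this aim. Learning reduces the LRA error by up to about 80%, yet moves the clustering results very little. Their column sampling baseline is the worst sketch for LRA on all five data sets, and the best for $k$-means on two of them. We therefore ask:

> *If training succeeded perfectly and returned the top singular subspace, would the clustering guarantee be better than that of an untrained sketch with the same number of rows?*

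Known bounds suggest that it would. Projecting onto the top $m\ge k$ singular vectors gives ratio $1+k/m$ (Drineas et al., 2004; Cohen et al., 2015). For a Gaussian sketch, $O(k/\epsilon)$ rows give ratio $1+\epsilon$ (Cohen et al., 2015). When $m$ is close to $k$, the standard argument charges for the residual of the projection. Its expectation is at most $1+k/(m-k-1)$ times the optimal rank-$k$ error (Halko et al., 2011), and this factor is sharp (Epperly and Webber, 2026). For $m=k+O(1)$ that argument gives only a ratio of order $k$.

**Our Results.** The answer is no. We determine the worst-case ratio of the Gaussian sketch as $k\to\infty$, $m-k\to\infty$ and $k/m\to\rho\in(0,1]$. It equals
$$R_0(\rho)=1+\frac{\rho}{1+2\sqrt\rho-\rho},$$
which is strictly less than $1+\rho$ (Theorems 3.1 and 4.1).

| Rows $m$ | Gaussian sketch | Top $m$ singular vectors |
|---|---|---|
| $k+p$ with $1\ll p\ll k$ | $3/2$ | $2$ |
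| $2k$ | $1.261\ldots$ | $3/2$ |
| $4k$ | $8/7$ | $5/4$ |

The upper bound is non-asymptotic and assumes nothing about $A$. The oversampling $m-k$ needed to come within $\epsilon$ of it depends only on $\epsilon$, with no factor of $\log k$. With any fixed number of power iterations, the limiting ratio is at most $1+\rho$.

We also locate the exact threshold for a bounded ratio: $k$ Gaussian rows suffice and $k-1$ do not (Theorems 3.4 and 4.2). The guarantee for $k$ rows has the *sketch monotonicity* property, so appending $k$ Gaussian rows to any learned sketch gives it a constant-factor guarantee on every input. A classical CountSketch needs $\Omega(k^2)$ rows for a bounded ratio.

**Additional Related Work.** Exact and approximate SVD for $k$-means were also studied by Feldman et al. (2013) and Boutsidis et al. (2015). Li et al. (2023) give further guarantees for learned positions, for LRA and regression. Makarychev et al. (2019) show that a rescaled data-independent random map to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves all clustering costs within $1+\epsilon$. That is a different algorithm, and for large $k$ it remains the smaller reduction when explicit features are available. Our subject is the projection computed by the randomized SVD, which is also the one implicit in the Nyström method for kernels (Remark 3.5).

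Dereziński et al. (2020) show that the expected projection onto the row space of a Gaussian sketch is close to a ridge filter, provided that the stable rank of $A$ exceeds $m$ by a constant factor. Cheng and Montanari (2024) prove related dimension-free estimates for ridge regression. We use the same filter, but need an estimate that holds for every spectrum and for all clusterings at once. Our leave-one-out identities are standard in random matrix theory (Erdős and Yau, 2017). Splitting the data into optimal centers and residuals follows Cohen et al. (2015), and tolerating a small set of distorted pairs follows Makarychev et al. (2019).

## 2. Preliminaries

**Notation.** The data points are the rows of $A\in\mathbb R^{n\times d}$, and $k\ge2$. We write $\mathsf{row}(\cdot)$ for the row space and $\|Y\|_{L^\ell}=(\mathbf E|Y|^\ell)^{1/\ell}$.

**Problem Definitions.** A clustering $\mathcal C$ is a partition of $[n]$ into at most $k$ nonempty parts. Let $\Pi$ be the matrix with $\Pi_{ij}=1/|C|$ if $i,j$ lie in the same part $C$, and $\Pi_{ij}=0$ otherwise. It is a doubly stochastic orthogonal projection of rank at most $k$. Put $H=I-\Pi$, and for symmetric $X$ define
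$$\mathrm{cost}_X(\mathcal C)=\operatorname{tr}(XA^\top HA).$$
The $k$-means objective is $\mathrm{cost}=\mathrm{cost}_I$. Its minimum $\mathrm{OPT}$ is attained by $\mathcal C^*$, with matrices $\Pi^*,H^*$. For any matrix $B$ with rows $b_1,\dots,b_n$,
$$\operatorname{tr}(XB^\top HB)=\tfrac12\sum_{i,j}\Pi_{ij}(b_i-b_j)^\top X(b_i-b_j).\tag{2.1}$$

> **Algorithm 1: Sketch-kMeans** (Cohen et al., 2015)
>
> **Input:** $A$, a sketch $S\in\mathbb R^{m\times n}$, and an $\alpha$-approximation algorithm for $k$-means.
> 1. Compute an orthonormal basis $V$ of $\mathsf{row}(SA)$.
> 2. Return the clustering $\hat{\mathcal C}$ that the algorithm finds for the rows of $AV$.

With $P=VV^\top$, the output satisfies $\mathrm{cost}_P(\hat{\mathcal C})\le\alpha\min_{\mathcal C}\mathrm{cost}_P(\mathcal C)$. The training proxy of Liu et al. is $\|[AV]_kV^\top-A\|_F^2$, where $[\cdot]_k$ is the best rank-$k$ approximation.

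**Gaussian Sketches.** We take $S=G(AA^\top)^q$, where $G\in\mathbb R^{m\times n}$ is standard Gaussian and $q\ge0$ is the number of power iterations. The main case is $q=0$. Forming $GA$ then takes $O(m\cdot\mathrm{nnz}(A))$ operations, the same as the product $AV$ in Algorithm 1. Constants in the upper bounds depend only on $q$.

**Normalization.** Let $m\ge k$. If $\mathrm{OPT}=0$, then $\operatorname{rank}A\le k$, so $AP=A$ almost surely and the output is optimal. We therefore assume $\mathrm{OPT}>0$, and take $\mathcal C^*$ to have exactly $k$ parts.

Rotating the points, scaling them and adding zero columns do not affect the guarantees. So we assume $d\ge k$ and $A^\top A=\operatorname{diag}(x_1\ge\dots\ge x_d)$. Define
$$h=2q+1,\qquad w(x)=\frac{x^h}{1+x^h},\qquad w_j=w(x_j),\qquad W=\operatorname{diag}(w_j).$$
We often use $w(x)\le x$ and $x(1-w(x))\le1$. By continuity we can scale $A$ so that
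$$\sum_jw_j+r=m,\qquad\text{where }r=\sqrt{\mathrm{OPT}}.\tag{2.2}$$
We call such a matrix *normalized*, and set $\eta=r^{-1/4}$. Lemma A.1 shows that $m-k\le r+r^2$, so $\eta=O((m-k)^{-1/8})$ when $m>k$.

The columns of $A$ are orthogonal. Hence the columns of $Z=SA$ are $z_j=\sqrt{y_j}\,g_j$, where $y_j=x_j^h$ and the $g_j\in\mathbb R^m$ are independent standard Gaussian vectors.

## 3. High-Level Description of Our Approach

The exact SVD gives each singular direction weight $0$ or $1$, so cluster structure just below the cutoff is lost entirely. We show that a Gaussian sketch acts on clustering costs as if it gave direction $j$ the weight $w_j$ (Section 3.1). We then bound the loss caused by these weights (Section 3.2). Set $R_q(\rho)=1+\rho$ for $q\ge1$.

**Theorem 3.1.** *For every $q\ge0$ there is a constant $c$ such that, for all $A$ and all $m>k$, with probability at least $1-c(m-k)^{-1/8}$,*
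$$\mathrm{cost}(\hat{\mathcal C})\le\alpha\left(R_q(k/m)+c(m-k)^{-1/8}\right)\mathrm{OPT}.$$

Since $R_0\le3/2$, a Gaussian sketch with $k+O(\epsilon^{-8})$ rows gives ratio $\alpha(3/2+\epsilon)$ with probability $1-\epsilon$.

### 3.1. The Sketch as a Soft Truncation

**Theorem 3.2.** *Let $m\ge k$, let $A$ be normalized, and fix a clustering $\mathcal C_0$. With probability $1-O(\eta)$,*
$$\begin{aligned}\mathrm{cost}_P(\mathcal C)&\ge\mathrm{cost}_W(\mathcal C)-O(\eta)\,\mathrm{cost}(\mathcal C)\quad\text{for all }\mathcal C,\\ \mathrm{cost}_P(\mathcal C_0)&\le\mathrm{cost}_W(\mathcal C_0)+O(\eta)\,\mathrm{cost}(\mathcal C_0).\end{aligned}$$

*Proof outline:* We replace $P$ by a regularized matrix $Q\preceq P$. For fixed vectors $u,u'$, the value $u^\top Qu'$ is close to $u^\top Wu'$, except with probability an arbitrarily large power of $\eta$.

This does not permit a union bound over the $k$ optimal centers, since $k$ can be huge compared with $1/\eta$. However, (2.2) forces all but $\mathrm{poly}(1/\eta)$ optimal clusters to be expensive to merge with a neighbor, and the sketch barely moves their centers. We take a union bound over the remaining centers only. Finally, every low-cost clustering has $\Pi$ close to $\Pi^*$, which limits how much it can exploit distorted pairs of residual vectors. Appendix B contains the full proof.

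### 3.2. Provable Guarantees for Soft Truncation

**Lemma 3.3.** *Let $m\ge k$, let $A$ be normalized, and put $\rho=k/m$ and $R=R_q(\rho)$. There is $\beta\in[0,R]$ such that every clustering satisfies*
$$\mathrm{cost}(\mathcal C)\le R\cdot\mathrm{OPT}+\beta\big(\mathrm{cost}_W(\mathcal C)-\mathrm{cost}_W(\mathcal C^*)\big)+r.$$

*Proof:* We first find $\beta$ and $\nu\in[0,1]$ such that, for all $x>0$ and $a,b\in[0,1]$, with $w=w(x)$,
$$xa-Rxb-\beta xw(a-b)\le\nu(1-b-\rho w).\tag{3.1}$$
Both sides are affine in $(a,b)$, so we check the corners. The corner $(0,0)$ holds because $\rho w\le1$. The other three read
$$\begin{aligned}(1,1):&\quad\nu\rho w\le(R-1)x,\\(0,1):&\quad\beta xw+\nu\rho w\le Rx,\\(1,0):&\quad x\le(\beta-1)x^{h+1}+\nu+\nu(1-\rho)x^h.\end{aligned}$$

For $h=1$, take $\nu=1/(1+2\sqrt\rho-\rho)$ and $\beta=R=1+\nu\rho$. The first inequality follows from $w\le x$, and the second from $x-xw=w$. The right side of the third is $\nu(\rho x^2+1+(1-\rho)x)\ge\nu(2\sqrt\rho+1-\rho)x=x$.

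For $h\ge3$, take $\nu=h/(h+1)$ and $\beta=1+\rho/(h+1)$, so that $\beta+\nu\rho=R$. The first two inequalities follow from $w\le\min(1,x)$. The right side of the third is
$$\rho\,\frac{x^{h+1}+h}{h+1}+(1-\rho)\,\nu(1+x^h).$$
It is at least $x$ by the AM–GM inequality, using $\nu(1+x^h)\ge(x^h+h-1)/h$.

Now, for $x_j>0$, let $u_j$ be the $j$-th column of $A$ scaled to unit length. Put $a_j=\|Hu_j\|^2$ and $b_j=\|H^*u_j\|^2$. Then $\mathrm{cost}(\mathcal C)=\sum x_ja_j$ and $\mathrm{cost}_W(\mathcal C)=\sum x_jw_ja_j$, and likewise for $\mathcal C^*$ with $b_j$. The $u_j$ are orthonormal, so $\sum(1-b_j)\le k$. Sum (3.1) over $j$. By (2.2), the right side is at most $\nu(k-\rho(m-r))=\nu\rho r\le r$. $\square$

*Proof of Theorem 3.1:* We may assume that $m-k$ exceeds a large constant, since otherwise the statement is vacuous for large $c$. Theorem 3.2 with $\mathcal C_0=\mathcal C^*$ gives
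$$\mathrm{cost}_W(\hat{\mathcal C})\le\alpha\,\mathrm{cost}_W(\mathcal C^*)+O(\alpha\eta)\,\mathrm{OPT}+O(\eta)\,\mathrm{cost}(\hat{\mathcal C}).$$
Substitute this in Lemma 3.3, and use $\mathrm{cost}_W(\mathcal C^*)\le\mathrm{OPT}$ and $r=\eta^4\,\mathrm{OPT}$. We obtain
$$(1-O(\eta))\,\mathrm{cost}(\hat{\mathcal C})\le\big(R+\beta(\alpha-1)+O(\alpha\eta)\big)\mathrm{OPT}\le\alpha(R+O(\eta))\,\mathrm{OPT}.\qquad\square$$

### 3.3. Guarantees for Extended Sketches: Sketch Monotonicity

An *extension* of $S$ is a matrix obtained by appending rows to $S$. Liu et al. prove a guarantee for all extensions under the hypothesis $\|A-AP\|_2^2\le\frac\epsilon k\|A-[A]_k\|_F^2$. A constant factor requires no such hypothesis on a Gaussian sketch.

**Theorem 3.4.** *The following hold simultaneously for Algorithm 1 run with $S$ or with any extension of $S$, even one that depends on $A$ and $G$.*

1. *If $m\ge k$, then with probability at least $1-\delta$ the ratio is at most $c(\delta,q)\,\alpha$.*
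2. *If $m>k$, then with probability $1-O((m-k)^{-1/8})$ the ratio is at most $(1+\alpha)\big(R_q(k/m)+O((m-k)^{-1/8})\big)$.*

*Proof:* The projection $\bar P$ of an extension satisfies $P\preceq\bar P\preceq I$. Hence the output obeys
$$\mathrm{cost}_P(\hat{\mathcal C})\le\mathrm{cost}_{\bar P}(\hat{\mathcal C})\le\alpha\,\mathrm{OPT}.$$
By Theorem 3.2 and Lemma 3.3, with probability $1-O(\eta)$ every clustering satisfies
$$(1-O(\eta))\,\mathrm{cost}(\mathcal C)\le(R+\eta^4)\,\mathrm{OPT}+R\cdot\mathrm{cost}_P(\mathcal C).$$
This proves part 2. It also proves part 1 when $r$ exceeds a constant $r_0(\delta,q)$. Lemma C.1 handles $r\le r_0$. $\square$

**Remark 3.5.** Let $K=AA^\top$ and $q=0$. The projected points have Gram matrix $APA^\top=KG^\top(GKG^\top)^\dagger GK$, the Nyström approximation of $K$. Our theorems therefore apply unchanged to kernel $k$-means. In particular, $k+O(\epsilon^{-8})$ nonadaptive products of $K$ with vectors give ratio $\alpha(3/2+\epsilon)$. For earlier relative-error bounds for Nyström clustering, see Wang et al. (2019).

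## 4. Worst-Case Evaluation

We now compare the sketches on explicit inputs. Part 2 of the next theorem is due to Cohen et al. (2015). We include a short instance for it to keep the comparison self-contained.

**Theorem 4.1.** *Let $k\to\infty$ with $m\ge k$ and $k/m\to\rho\in(0,1]$, and let $\alpha=1$.*

1. *For every $\epsilon>0$ there are inputs on which the Gaussian sketch ($q=0$) has ratio at least $R_0(\rho)-\epsilon$ with probability $1-o(1)$.*
2. *There are inputs on which projection onto the top $m$ right singular vectors has ratio $1+\rho-o(1)$.*

*Proof:* Suppose that the rows of $B$ are *nearly orthogonal*, meaning $|\langle b_i,b_j\rangle|\le o(1)\|b_i\|\|b_j\|$ for all $i\ne j$. Since $\sum\Pi_{ij}\|b_i\|\|b_j\|\le\|B\|_F^2$, uniformly over clusterings we have
$$\|HB\|_F^2=\sum_i(1-\Pi_{ii})\|b_i\|^2+o(\|B\|_F^2).\tag{4.1}$$
Let $\mathcal F_L$ be a union of $L$ orthonormal bases of $\mathbb R^L$ whose pairwise inner products are $O(\sqrt{\log L/L})$ in absolute value. Random bases have this property by a union bound. Note that $\sum_{f\in\mathcal F_L}ff^\top=LI$.

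**1. The Gaussian sketch.** Put $x=\rho^{-1/2}$ and $L=\lceil\sqrt k\rceil$, and fix $y$ with $xw(x)<y<x$. Place three groups of points on disjoint sets of coordinates:

- $k$ orthogonal points of squared norm $x$;
- the $L^2$ points of $\mathcal F_L$, scaled to squared norm $y$;
- $k^2$ orthogonal points of squared norm $z$.

Condition (2.2) reads $kw(x)+Lw(Ly)+k^2w(z)+\sqrt{\mathrm{OPT}}=m$. For $z\le2m/k^2$ we have $\mathrm{OPT}\le\|A\|_F^2=O(k)$. For large $k$, the left side is thus below $m$ at $z=0$ and at least $m$ at $z=2m/k^2$. Choose $z$ in between so that equality holds. Then $k^2z=(E+o(1))k$, where $E=1/\rho-w(x)>0$.

For a clustering, let $k\theta_1$ and $k\theta_2$ be the sums of $\Pi_{ii}$ over the first and second groups, so that $\theta_1+\theta_2\le1$. The matrix $W$ acts on the three groups as the scalars $w(x)$, $1-o(1)$ and $o(1)$. Applying (4.1) to $A$ and to $AW^{1/2}$ gives
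$$\begin{aligned}\mathrm{cost}(\mathcal C)/k&=(1-\theta_1)x+(1-\theta_2)y+E+o(1),\\ \mathrm{cost}_W(\mathcal C)/k&=(1-\theta_1)xw(x)+(1-\theta_2)y+o(1).\end{aligned}$$
Since $x>y$, it is asymptotically optimal to isolate $k-1$ points of the first group. Thus $\mathrm{OPT}/k=y+E+o(1)$ and $\eta\to0$.

Let $\mathcal C_0$ isolate $k-1$ points of the second group. By Theorem 3.2, with probability $1-o(1)$,
$$\mathrm{cost}_W(\hat{\mathcal C})/k\le\mathrm{cost}_W(\mathcal C_0)/k+o(1)=xw(x)+o(1).$$
As $1-\theta_2\ge\theta_1$, the left side is at least $xw(x)+\theta_1(y-xw(x))-o(1)$. Hence $\hat{\mathcal C}$ has $\theta_1=o(1)$, and its ratio is at least $(x+E)/(y+E)-o(1)$. As $y\downarrow xw(x)$, this fraction tends to
$$1+\frac{w(x)}{1/\rho+(x-1)w(x)}=R_0(\rho).$$

**2. The exact SVD.** Take $\mathcal F_m$, scaled to squared norm $(m+1)/m^2$, together with $k$ orthonormal points on new coordinates. The two groups have squared singular values $1+1/m$ and $1$, so the projection sends the second group to the origin. By (4.1),
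$$\mathrm{cost}(\mathcal C)=m+k-\sum_{i\in\text{second group}}\Pi_{ii}+o(k),$$
and so $\mathrm{OPT}=m+o(k)$.

An optimal clustering of more than $k$ distinct points never separates coincident points. Indeed, its centroids are distinct, since otherwise we could merge two clusters and split off a point. Two separated copies would be equidistant from their two centroids, hence at positive distance from both. Moving one copy and recentering would then lower the cost.

Therefore $\hat{\mathcal C}$ keeps the second group together. The sum above is at most $1$, and $\mathrm{cost}(\hat{\mathcal C})=m+k-o(k)$. $\square$

The subspace in part 2 minimizes the training proxy. A CountSketch with learned positions and values can also produce it: put the vectors of one basis of $\mathcal F_m$ in separate buckets, and give all other rows the value $0$.

**Theorem 4.2.** *Fix $k\ge2$, $\alpha\ge1$ and $B\ge2$.*

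1. *If $1\le m<k$, then for every $q$ there are inputs on which the Gaussian sketch has ratio at least $B^2/2$ with probability arbitrarily close to $1$.*
2. *There is an input on which a classical CountSketch (one random sign per column, in a random row) has ratio at least $B^2$ with probability at least $1-e^{-(k-1)(k-2)/(4m)}$.*

*Proof:* For part 1, take $Le_1,\dots,Le_{k-2}$ and the four points $(L\pm1)e_{k-1}\pm Be_k$, with $L\ge2B$. Let $\mathcal C^*$ isolate the first $k-2$ points and split the other four by their last coordinate. It has cost $4$. Every other clustering joins two points at distance at least $2B$, and so costs at least $2B^2$.

The columns of $A$ are orthogonal. As $L\to\infty$,
$$L^{-h}Z\to[g_1,\dots,g_{k-2},2^hg_{k-1},0],$$
which almost surely has rank $m$. Hence $Pe_k\to0$, while $Pe_{k-1}$ has a nonzero limit. Now $\mathrm{cost}_P(\mathcal C^*)=4\|Pe_{k-1}\|^2$, whereas splitting the four points by coordinate $k-1$ has projected cost $4B^2\|Pe_k\|^2\to0$. So the probability that $\mathcal C^*$ is an admissible output tends to $0$.

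For part 2, take the points $Be_1,\dots,Be_{k-1},e_k,0$, for which $\mathrm{OPT}=1/2$. With the stated probability, two of the first $k-1$ columns of $S$ are equal. The corresponding points then have the same projection, so the output has projected cost $0$. Since $Pe_k\ne0$, it separates $e_k$ from $0$. It must therefore join two points at distance at least $B$, at cost at least $B^2/2$. $\square$

**Conclusion.** Perfect low-rank approximation does not give the best worst-case guarantee for Sketch-kMeans. A Gaussian sketch does better because it keeps part of every singular direction. Our comparison concerns worst cases and does not rank the two methods on a particular data set. We have not optimized the exponent $1/8$, and we do not claim that the bound for $q\ge1$ is tight.

## References

- C. Boutsidis, A. Zouzias, M. W. Mahoney, P. Drineas. Randomized dimensionality reduction for $k$-means clustering. *IEEE Trans. Inf. Theory*, 2015.
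- C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.
- M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.
- P. Drineas, A. Frieze, R. Kannan, S. Vempala, V. Vinay. Clustering large graphs via the singular value decomposition. *Machine Learning*, 2004.
- E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
- L. Erdős, H.-T. Yau. *A Dynamical Approach to Random Matrix Theory*. AMS, 2017.
- D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data. *SODA*, 2013.
- N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
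- P. Indyk, A. Vakilian, Y. Yuan. Learning-based low-rank approximations. *NeurIPS*, 2019.
- Y. Li, H. Lin, S. Liu, A. Vakilian, D. P. Woodruff. Learning the positions in CountSketch. *ICLR*, 2023.
- S. Liu, T. Liu, A. Vakilian, Y. Wan, D. P. Woodruff. Learning the positions in CountSketch. arXiv:2007.09890, 2020.
- K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Wang, A. Gittens, M. W. Mahoney. Scalable kernel $k$-means clustering with Nyström approximation: Relative-error bounds. *JMLR*, 2019.

## A. Preliminaries: Auxiliary Lemmas

In all appendices, $m\ge k$ and $A$ is normalized. Let $\hat W=w(AA^\top)$. Then $0\preceq\hat W\preceq I$, $\hat W\preceq AA^\top$ and $\operatorname{tr}\hat W=m-r$.

**Lemma A.1.** *We have $m-k\le r+r^2$. If $r\ge1$, every clustering satisfies*
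$$\operatorname{tr}(\Pi(I-\hat W))\le2\,\mathrm{cost}(\mathcal C)\qquad\text{and}\qquad\|\Pi-\Pi^*\|_F^2\le12\,\mathrm{cost}(\mathcal C).$$

*Proof:* Since $\operatorname{tr}(H\hat W)\le\mathrm{cost}(\mathcal C)$,
$$0\le\operatorname{tr}(\Pi(I-\hat W))=\operatorname{tr}\Pi-\operatorname{tr}\hat W+\operatorname{tr}(H\hat W)\le k-m+r+\mathrm{cost}(\mathcal C).$$
Taking $\mathcal C=\mathcal C^*$ gives the first claim, and $r\le r^2\le\mathrm{cost}(\mathcal C)$ gives the second. As $\hat W^2\preceq\hat W$,
$$\|\Pi-\hat W\|_F^2\le\operatorname{tr}(\Pi(I-\hat W))+\operatorname{tr}(H\hat W)\le3\,\mathrm{cost}(\mathcal C).$$
Apply this to $\mathcal C$ and $\mathcal C^*$ and use the triangle inequality. $\square$

Let cluster $a$ of $\mathcal C^*$ have indicator vector $\mathbf 1_a$, size $n_a$ and center $\mu_a=A^\top\mathbf 1_a/n_a$. Define $\tau_a=\min_{b\ne a}\|\mu_a-\mu_b\|$ and $\gamma_a=n_a\tau_a^2$.

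**Lemma A.2.** *If $r\ge1$ and $L\ge1$, at most $4(6L)^h\,\mathrm{OPT}$ clusters have $\gamma_a\le L$.*

*Proof:* Call $a$ *light* if some $b\ne a$ has $n_b\ge n_a$ and $n_a\|\mu_a-\mu_b\|^2\le4L$. For such a pair let $u_a=\mathbf 1_a/\sqrt{n_a}$ and $z=u_a-\sqrt{n_a}\,\mathbf 1_b/n_b$. Then $u_a^\top z=1$, $\|z\|^2\le2$ and $\|A^\top z\|^2\le4L$. By Cauchy–Schwarz,
$$u_a^\top(I+AA^\top)^{-1}u_a\ge\frac1{2+4L}\ge\frac1{6L}.$$
Since $I-\hat W\succeq(I+AA^\top)^{-h}$, Jensen's inequality gives $u_a^\top(I-\hat W)u_a\ge(6L)^{-h}$. Over all clusters, these quadratic forms sum to $\operatorname{tr}(\Pi^*(I-\hat W))\le2\,\mathrm{OPT}$. So at most $2(6L)^h\,\mathrm{OPT}$ clusters are light.

Group the clusters with $\gamma_a\le L$ by a choice of nearest other cluster $b$. Let $a_0$ be a largest member of a group. Every other member $a$ is light, because $\|\mu_a-\mu_{a_0}\|\le\tau_a+\tau_{a_0}\le2\sqrt{L/n_a}$. The smaller of $a_0$ and $b$ is also light. Different groups have different $b$, so the total count is at most twice the number of light clusters. $\square$

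We use hypercontractivity in the following form (O'Donnell, 2014, Chapters 9 and 11). If $f$ is a polynomial of degree at most two in independent random signs, or in independent standard Gaussians, then $\|f\|_{L^\ell}\le(\ell-1)\|f\|_{L^2}$ for $\ell\ge2$.

**Lemma A.3.** *Fix an integer $\ell\ge2$. Let $0\preceq B\preceq I$ have trace $t\ge8\ell$, let $g,g'$ be independent standard Gaussian vectors, and put $\zeta=g^\top Bg/t$. With constants depending only on $\ell$,*
$$\|1/\zeta\|_{L^\ell}=O(1),\qquad\|1/\zeta-1\|_{L^\ell}=O(t^{-1/2}),\qquad\|g^\top Bg'\|_{L^\ell}=O(t^{1/2}).$$

*Proof:* Both $g^\top Bg-t$ and $g^\top Bg'$ are centered with variance at most $2t$. By hypercontractivity, their $L^{2\ell}$ norms are $O(\sqrt t)$.

For $\lambda>0$, concavity of the logarithm gives $\mathbf Ee^{-\lambda g^\top Bg}=\det(I+2\lambda B)^{-1/2}\le(1+2\lambda)^{-t/2}$. Integrating against $\lambda^{2\ell-1}$ bounds the negative moment by that of a $\chi^2_t$ variable:
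$$\mathbf E\zeta^{-2\ell}\le\prod_{i=1}^{2\ell}\frac t{t-2i}\le2^{2\ell}.$$
The middle claim follows by Cauchy–Schwarz applied to $(1-\zeta)/\zeta$. $\square$

## B. Missing Proofs for Soft Truncation

We assume that $r$ exceeds a large constant, since otherwise Theorem 3.2 is vacuous. Note that $r^{-1/2}=\eta^2$ and $\mathrm{OPT}=\eta^{-8}$. Fix $\ell=4h+20$.

**Preliminaries and notation.** Define
$$Q=Z^\top(ZZ^\top+rI)^{-1}Z,\qquad\Delta=Q-W,\qquad\|u\|_*^2=u^\top(I-W)u.$$
Then $0\preceq Q\preceq P$, $\|\Delta\|_2\le1$ and $\|u\|_*\le\|u\|$. For $J\subseteq[d]$ let
$$B_J=r\Big(rI+\sum_{j\notin J}z_jz_j^\top\Big)^{-1},\qquad s_J=\operatorname{tr}B_J,\qquad s=s_\emptyset=m-\operatorname{tr}Q.$$
We have $0\preceq B_J\preceq I$, and $B_J$ is independent of $(g_j)_{j\in J}$. The Sherman–Morrison formula gives $s\le s_J\le s+|J|$. Since $I-Q=(I+Z^\top Z/r)^{-1}$, taking a Schur complement gives
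$$(I-Q)_{JJ}=(I+Z_J^\top B_JZ_J/r)^{-1}.\tag{B.1}$$
In particular $Q_{jj}=\varphi_j(\xi_j)$ and $w_j=\varphi_j(1)$, where
$$\varphi_j(\xi)=\frac{y_j\xi}{1+y_j\xi},\qquad\xi_j=\frac{g_j^\top B_jg_j}r=\frac{s_j}r\zeta_j,\qquad\zeta_j=\frac{g_j^\top B_jg_j}{s_j}.$$

### B.1. Fixed vectors

**Lemma B.1.** *The event $\mathcal E=\{|s-r|\le\eta r\}$ has probability $1-O(\eta)$.*

*Proof:* Let $v_j=y_j/(1+y_j)^2$ and $v=\sum v_j>0$. For $\xi\ge\xi'>0$,
$$\frac{v_j(\xi-\xi')}{\max(1,\xi)\max(1,\xi')}\le\varphi_j(\xi)-\varphi_j(\xi')\le\frac{v_j(\xi-\xi')}{\min(1,\xi)\min(1,\xi')}.$$
Recall that $\sum\varphi_j(\xi_j)=m-s$ and $\sum\varphi_j(1)=m-r$.

Suppose $s>(1+\eta)r$. Then $\xi_j\ge(1+\eta)\zeta_j$ for all $j$, and $\sum\varphi_j(\xi_j)\le\sum\varphi_j(1)$. Therefore
$$\frac{\eta v}2\le\sum_j\big(\varphi_j(1+\eta)-\varphi_j(\xi_j)\big)\le2\sum_jv_j\,|1/\zeta_j-1|\,\mathbf 1\{s_j\ge r\}.$$

Suppose instead $s<(1-\eta)r$. Then $s_j/r\le1-\eta/2$ for all $j$, and $\sum\varphi_j(\xi_j)\ge\sum\varphi_j(1)$. Therefore
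$$\frac{\eta v}2\le\sum_j\big(\varphi_j(\xi_j)-\varphi_j(1-\eta/2)\big)\le2\sum_jv_j\,|\xi_j-s_j/r|\,\mathbf 1\{s_j\le r\}.$$

Both right sides have expectation $O(\eta^2v)$, as we see by conditioning the $j$-th term on $B_j$. For the first we use Lemma A.3. For the second, $\xi_j$ has conditional mean $s_j/r$ and variance at most $2s_j/r^2$. Markov's inequality finishes the proof. $\square$

**Lemma B.2.** *For every $j$, $\mathbf E[\mathbf 1_{\mathcal E}(1-Q_{jj})]=O(1-w_j)$. For fixed vectors $u,u'$ and $\lambda\ge1$,*
$$\Pr\big[\mathcal E\text{ and }|u^\top\Delta u'|>3\lambda\eta\|u\|_*\|u'\|_*\big]=O((\eta/\lambda)^\ell).$$

*Proof:* For $|J|\le2$, the event $\mathcal E$ implies $r/2\le s_J\le2r$, a condition that depends only on $B_J$. Whenever we apply Lemma A.3, we replace $\mathbf 1_{\mathcal E}$ by the indicator of this condition and then condition on $B_J$. The first claim follows in this way from
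$$1-Q_{jj}\le(1-w_j)\max(1,1/\xi_j).$$

**1. Diagonal terms.** On $\mathcal E$ we have $|r/s_j-1|\le2\eta$, so
$$|\Delta_{jj}|\le(1-w_j)\,|1/\xi_j-1|\le(1-w_j)\big(2\eta+2|1/\zeta_j-1|\big).$$
Also $\sum_j(1-w_j)|u_ju'_j|\le\|u\|_*\|u'\|_*$. On $\mathcal E$, the diagonal part of $u^\top\Delta u'$ is thus bounded in absolute value by $2\eta\|u\|_*\|u'\|_*$ plus a variable of $L^\ell$ norm $O(\eta^2)\|u\|_*\|u'\|_*$.

**2. Off-diagonal terms.** Let $J=\{i,j\}$ and $\xi'=g_j^\top B_Jg_j/r$. Inverting the $2\times2$ matrix in (B.1) gives
$$\begin{aligned}|Q_{ij}|&=\frac{\sqrt{y_iy_j}\,|g_i^\top B_Jg_j|/r}{(1+y_i\xi_i)(1+y_j\xi')}\\&\le\sqrt{(1-w_i)(1-w_j)}\,\max(1,1/\xi_i)\max(1,1/\xi')\,\frac{|g_i^\top B_Jg_j|}r.\end{aligned}$$
By Hölder's inequality and Lemma A.3 with exponent $3\ell$,
$$\|\mathbf 1_{\mathcal E}Q_{ij}\|_{L^\ell}=O(\eta^2)\sqrt{(1-w_i)(1-w_j)}.$$

Multiplying the columns of $Z$ by independent signs $\sigma_j$ preserves its law and the event $\mathcal E$, and replaces $Q_{ij}$ by $\sigma_i\sigma_jQ_{ij}$. Hypercontractivity in the signs, followed by the triangle inequality in $L^{\ell/2}$, gives
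$$\Big\|\mathbf 1_{\mathcal E}\sum_{i\ne j}u_iu'_jQ_{ij}\Big\|_{L^\ell}\le\sqrt2\,\ell\Big(\sum_{i\ne j}u_i^2(u'_j)^2\|\mathbf 1_{\mathcal E}Q_{ij}\|_{L^\ell}^2\Big)^{1/2}=O(\eta^2)\|u\|_*\|u'\|_*.$$
Markov's inequality for the $\ell$-th moment now gives the second claim. $\square$

### B.2. All clusterings

**Lemma B.3.** *With probability $1-O(\eta)$, every clustering satisfies $|\mathrm{cost}_\Delta(\mathcal C)|=O(\eta)\,\mathrm{cost}(\mathcal C)$.*

*Proof:* Write $A=M+T$ with $M=\Pi^*A$, and let $t_i$ be the rows of $T$. Then $\|T\|_F^2=\mathrm{OPT}$ and $\Pi^*T=0$. Since $A(I-W)A^\top\preceq I$, we have $\|\mu_a\|_*^2\le1/n_a$.

Call cluster $a$ *expensive* if $\gamma_a>\eta^{-2}$. Let $M'$, with rows $b_i$, be obtained from $M$ by zeroing the rows in expensive clusters. Let $\mathcal D=\{b_i-b_j:i,j\in[n]\}$. By Lemma A.2, $|\mathcal D|=O(\eta^{-4h-16})$, so $|\mathcal D|\eta^\ell=O(\eta^4)$.

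Call a pair $(u,u')$ *bad* if $|u^\top\Delta u'|>3\eta\|u\|_*\|u'\|_*$. Call row $i$ *bad* if $(u,t_i)$ is bad for some $u\in\mathcal D\cup\{t_i\}$. We claim that with probability $1-O(\eta)$ all of the following hold:

- (a) Every expensive cluster has $\mu_a^\top X\mu_a\le4\eta^2\tau_a^2$ for both $X=I-W$ and $X=I-Q$.
- (b) No pair $(u,u)$ with $u\in\mathcal D$ is bad.
- (c) $\sum_{i\text{ bad}}\|t_i\|^2\le\eta^2\,\mathrm{OPT}$.
- (d) $\sum_{i,j:\,(t_i,t_j)\text{ bad}}\|t_i\|^2\|t_j\|^2\le\eta^2\,\mathrm{OPT}$.

By Lemma B.1 it suffices to bound each failure probability on $\mathcal E$.

For (a), we always have $\|\mu_a\|_*^2\le\tau_a^2/\gamma_a\le\eta^2\tau_a^2$. Lemma B.2 with $\lambda=\eta\gamma_a$ gives $|\mu_a^\top\Delta\mu_a|\le3\eta^2\tau_a^2$, except with probability $O(\gamma_a^{-\ell})$. Summing over dyadic ranges of $\gamma_a$ with Lemma A.2 bounds the total by $O(\eta^{-8}\eta^{2(\ell-h)})=O(\eta)$.

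Property (b) is a union bound. Properties (c) and (d) follow from Markov's inequality, because on $\mathcal E$ their left sides have expectations $O(\eta^4)\,\mathrm{OPT}$ and $O(\eta^\ell)\,\mathrm{OPT}^2=O(\eta^{\ell-8})\,\mathrm{OPT}$.

The rest of the proof is deterministic. Fix any clustering and write $\kappa=\mathrm{cost}(\mathcal C)\ge\mathrm{OPT}$. Note that $\|HM\|_F\le\|HA\|_F+\|T\|_F\le2\sqrt\kappa$.

**1. Removing the expensive centers.** Let $X$ be $I-W$ or $I-Q$. For $a\ne b$, both $\tau_a$ and $\tau_b$ are at most $\|\mu_a-\mu_b\|$. So (a) and (2.1) give
$$\|H(M-M')X^{1/2}\|_F\le4\eta\|HM\|_F\le8\eta\sqrt\kappa.$$
Since $\|HAX^{1/2}\|_F\le\sqrt\kappa$, replacing $A$ by $M'+T$ changes $\operatorname{tr}(XA^\top HA)$ by $O(\eta\kappa)$. The matrix $\Delta$ is the difference of the two choices of $X$. It therefore suffices to show that each term of
$$\operatorname{tr}(\Delta M'^\top HM')+2\operatorname{tr}(\Delta M'^\top HT)+\operatorname{tr}(\Delta T^\top HT)$$
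is $O(\eta\kappa)$ in absolute value. The same estimate also yields
$$\sum_{i,j}\Pi_{ij}\|b_i-b_j\|_*^2=2\|HM'(I-W)^{1/2}\|_F^2=O(\kappa).\tag{B.2}$$

**2. The center term.** The bound follows from (2.1), (b) and (B.2).

**3. The cross term.** We have $\operatorname{tr}(\Delta M'^\top HT)=\sum_{i,j}\Pi_{ij}(b_i-b_j)^\top\Delta t_i$. For $u\in\mathcal D$, property (b) gives $u^\top(I-Q)u\le4\|u\|_*^2$. Hence, for every $i$,
$$|u^\top\Delta t_i|\le|u^\top(I-W)t_i|+|u^\top(I-Q)t_i|\le3\|u\|_*\|t_i\|.$$
If row $i$ is not bad, this bound holds with an extra factor $\eta$. By Cauchy–Schwarz, (B.2) and (c), the cross term is at most
$$O(\sqrt\kappa)\Big(\eta^2\,\mathrm{OPT}+\sum_{i\text{ bad}}\|t_i\|^2\Big)^{1/2}=O(\eta\kappa).$$

**4. The residual term.** Since $\Pi^*T=0$,
$$\operatorname{tr}(\Delta T^\top HT)=\sum_it_i^\top\Delta t_i-\sum_{i,j}(\Pi-\Pi^*)_{ij}\,t_i^\top\Delta t_j.$$
The first sum is $O(\eta)\,\mathrm{OPT}$ in absolute value by (c). In the second, the pairs that are not bad contribute at most
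$$3\eta\sum_{i,j}(\Pi_{ij}+\Pi^*_{ij})\|t_i\|\|t_j\|\le6\eta\,\mathrm{OPT}.$$
By Cauchy–Schwarz, (d) and Lemma A.1, the bad pairs contribute at most $\|\Pi-\Pi^*\|_F\cdot\eta\sqrt{\mathrm{OPT}}\le\sqrt{12}\,\eta\kappa$. $\square$

*Proof of Theorem 3.2:* The first inequality follows from Lemma B.3 and $P\succeq Q$. For the second, it remains to bound $\mathrm{cost}_F(\mathcal C_0)$ for $F=P-Q\succeq0$.

By the sign symmetry used in Lemma B.2, $\mathbf E[\mathbf 1_{\mathcal E}F]$ is diagonal. Call its entries $f_j$. Since $F\preceq I-Q$, Lemma B.2 gives $f_j=O(1-w_j)=O(1/x_j)$. Since $\operatorname{tr}F\le s$, we have $\sum f_j\le2r$.

Let $c_j=\|H_0Ae_j\|^2$, where $H_0$ belongs to $\mathcal C_0$. Then $c_j\le x_j$ and $\sum c_j=\mathrm{cost}(\mathcal C_0)\ge r^2$. Splitting the sum according to whether $x_j>\sqrt r$,
$$\mathbf E[\mathbf 1_{\mathcal E}\,\mathrm{cost}_F(\mathcal C_0)]=\sum_jf_jc_j\le O(r^{-1/2})\,\mathrm{cost}(\mathcal C_0)+2r^{3/2}=O(\eta^2)\,\mathrm{cost}(\mathcal C_0).$$
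By Markov's inequality and Lemma B.1, $\mathrm{cost}_F(\mathcal C_0)\le\eta\,\mathrm{cost}(\mathcal C_0)$ with probability $1-O(\eta)$. $\square$

## C. Sketches without Oversampling

When $m=k$, the parameter $r$ can be small, and Theorem 3.2 then gives no information. In that case the spectrum has a short transition from large to small singular values, and we argue directly.

**Lemma C.1.** *Suppose $r\le r_0$. With probability at least $1-\delta$, every clustering satisfies $\mathrm{cost}(\mathcal C)\le c\,(\mathrm{cost}_P(\mathcal C)+\mathrm{OPT})$, where $c$ depends only on $r_0$, $\delta$ and $q$.*

*Proof:* Since $\Pi^*A$ has rank at most $k$, we have $\sum_{j>k}x_j\le\mathrm{OPT}=r^2$. By (2.2),
$$\sum_{j\le k}(1-w_j)=k-m+r+\sum_{j>k}w_j\le r+r^2.$$
Let $p$ be the number of $j\le k$ with $x_j\ge1$. Then $\sum_{j\le p}1/y_j$ and $k-p$ are both at most $2(r+r^2)$. If $p<k$, this forces $r\ge1/3$ and hence $k-p\le8r^2$. In all cases,
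$$\sum_{j>p}x_j\le9r^2\qquad\text{and}\qquad\sum_{j>p}y_j\le(9r^2)^h.$$
If $p=0$, every clustering costs at most $9\,\mathrm{OPT}$ and we are done.

Otherwise, write the first $p$ rows of $Z$ as $[G_1Y_1^{1/2},\,G_2Y_2^{1/2}]$, where $G_1$ is $p\times p$, $Y_1=\operatorname{diag}(y_j)_{j\le p}$ and $Y_2=\operatorname{diag}(y_j)_{j>p}$. Then $\mathsf{row}(Z)$ contains the rows of $[I,X]$, where
$$X=NG_2Y_2^{1/2},\qquad N=Y_1^{-1/2}G_1^{-1}.$$

Let $g$ be an independent standard Gaussian vector. The kernel of $[G_1,g]$ is a uniformly random line, so $G_1^{-1}g$ has the law of $g'/g_0$ for independent standard Gaussians $g'\in\mathbb R^p$ and $g_0\in\mathbb R$. Using $\Pr[|g_0|\le a]\le a$, we get
$$\Pr\big[\|Ng\|^2>\lambda\operatorname{tr}Y_1^{-1}\big]\le\lambda^{-1/2}.$$
Given $N$, the Paley–Zygmund inequality shows that $\|Ng\|^2\ge\|N\|_F^2/2$ with probability at least $1/12$. Hence
$$\Pr\big[\|N\|_F^2>2\lambda\operatorname{tr}Y_1^{-1}\big]\le12\lambda^{-1/2}.$$
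Moreover, $\mathbf E[\|X\|_F^2\mid N]=\|N\|_F^2\operatorname{tr}Y_2$. Both $\operatorname{tr}Y_1^{-1}$ and $\operatorname{tr}Y_2$ are bounded in terms of $r_0$ and $q$. So with probability at least $1-\delta$ we have $(1+\|X\|_2^2)^{1/2}\le\theta$ for a constant $\theta=\theta(r_0,\delta,q)$.

On this event, consider $u=(u_1,0)$ supported on the first $p$ coordinates. The vector $u'=(u_1,X^\top u_1)$ lies in $\mathsf{row}(Z)$, so $\|Pu\|\ge\langle u,u'\rangle/\|u'\|\ge\|u\|/\theta$. Let $A_1$ be $A$ with all but its first $p$ columns zeroed, so that $\|A-A_1\|_F\le3r$. For every clustering,
$$\|HA\|_F\le\theta\|HA_1P\|_F+3r\le\theta\big(\|HAP\|_F+3r\big)+3r.$$
Squaring completes the proof. $\square$
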